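# Diophantine Limits to the Global Stability of Weakly Damped Random Oscillators Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Oscillators Network (RON) of Ceni et al. (2024) is a discrete-time recurrent model whose stability has been studied through its Jacobian. We ask how large the norm σ of the coupling can be before the input-free network stops converging to a single state. We fix the size, time step and frequencies of the network, and let a common damping ε tend to zero.

For identical oscillators with symmetric definite coupling we obtain three results. 1) For almost every frequency, the network is globally stable below ε^{1/3+o(1)} and has an attracting cycle above ε^{1/3−o(1)}. 2) For a frequency with irrationality exponent μ, the exponent of the threshold is exactly (μ−1)/(μ+1), in the worst case over small ε and the sign of the coupling. 3) For a rational frequency, global stability holds at least up to order 1/log(1/ε).

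For N heterogeneous oscillators with almost any frequencies and any coupling without zero entries, we place the threshold between ε^{(N+1)/(N+2)+o(1)} and ε^{1/3−o(1)}. In both settings, every Jacobian has spectral radius √(1−ε) for all σ below a constant.

## 1 INTRODUCTION

A reservoir should forget its initial state. The weakest form of this requirement is that, under a constant input, all trajectories converge to the same equilibrium.

Ceni et al. (2024) introduced the RON, a reservoir of damped oscillators coupled through a tanh layer, and derived stability conditions from the norm and eigenvalues of its Jacobian. They found their contraction conditions too restrictive for learning and recommended working near the edge of stability. They also chose to treat the integration step as a hyperparameter, so their model is a map rather than a flow.

We study how far such stability guarantees can be extended when the damping ε is small. An elementary norm estimate gives global stability for couplings σ of order ε. The eigenvalues remain stable for σ of order one. For typical frequencies the true threshold is a power of ε strictly between these two scales. The reason is that an oscillator in a discrete-time network can lock to the time step, and the coupling this requires depends on the rational approximations of its frequency.

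We prove the following for networks of fixed size with a common damping.

- For identical oscillators with symmetric definite coupling, we construct attracting cycles from rational approximations of the frequency (Theorem 3.2).
- For the same networks we prove a sufficient condition for global stability (Theorem 3.3). Together, the two results determine the exponent of the threshold, which is 1/3 for almost every frequency (Theorem 3.4). For badly approximable frequencies, no criterion based only on the slope of the activation can pass order ε^{2/3} (Remark 3.6).
- For almost all heterogeneous frequencies and couplings without zero entries, the cycles are still present above ε^{1/3−o(1)}. We also improve the order-ε guarantee by a power of ε (Theorem 3.5). These two exponents do not match.

## 2 FROM STIFFNESS TO ROTATION NUMBERS

### 2.1 Input-free RON

After absorbing a constant input into the bias b, a RON with N oscillators and common damping ε is

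$$y_{k+1}=y_k+\tau z_{k+1},\qquad z_{k+1}=z_k+\tau\big(\tanh(Wy_k+b)-\gamma\odot y_k-\varepsilon z_k\big).$$

The substitution (y, z, W, γ, ε) → (y/τ², z/τ, τ²W, τ²γ, τε) reduces any fixed step to τ = 1, which we assume from now on. We parametrise the stiffnesses by *frequencies* α_j ∈ (0, 1/2):

$$r=\sqrt{1-\varepsilon},\qquad \theta_j=2\pi\alpha_j,\qquad \lambda_j=re^{i\theta_j},\qquad \gamma_j=|1-\lambda_j|^2 .$$

Eliminating z gives

$$y_{k+1}-2r\cos\theta\odot y_k+r^2y_{k-1}=\tanh(Wy_k+b).\tag{1}$$

Define Z_k = λ(y_k − λ̄y_{k−1})/(r sin θ) ∈ ℂ^N, with all operations taken coordinatewise. Then Im Z_k = y_k, and eq. (1) becomes

$$Z_{k+1}=\lambda\Big(Z_k+\frac{\tanh(W\,\mathrm{Im}\,Z_k+b)}{r\sin\theta}\Big).\tag{2}$$

As is usual in Reservoir Computing, we fix a matrix W₀ with ‖W₀‖ = 1 and scale it: W = σW₀ with σ > 0. We call the network *globally stable* if it has a globally asymptotically stable equilibrium.

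**Definition 2.1.** A RON is *homogeneous and definite* if all frequencies equal one number α, and W₀ is symmetric and either positive or negative definite. It is *heterogeneous* if its frequencies are pairwise distinct.

Throughout, ε ≤ 1/3 and ℓ = log(1/ε). Positive constants c, C may depend on N, W₀, b and the frequencies, but not on ε or σ.

### 2.2 Rational approximation

Let ⟨x⟩ be the distance from x to the nearest integer. Dirichlet's theorem gives, for every real Q ≥ 1, a reduced fraction p/q with q ≤ Q and |qα − p| < 1/Q.

The *irrationality exponent* μ(α) is the supremum of those m for which 0 < |α − p/q| < q^{−m} has infinitely many solutions. It equals 1 for rationals. It equals 2 for almost every α (Khinchin, 1964) and for all algebraic irrationals (Roth, 1955). A number is *badly approximable* if inf_q q⟨qα⟩ > 0. Quadratic irrationals are examples.

## 3 GLOBAL STABILITY ANALYSIS

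Proofs are deferred to the appendices. We begin with what the eigenvalues show.

**Proposition 3.1.** *For either kind of network in Definition 2.1 there is σ₀ > 0, independent of ε, such that for σ ≤ σ₀ every eigenvalue of the Jacobian, at every state, has modulus √(1−ε).*

Attracting cycles nevertheless appear well inside this range.

**Theorem 3.2. Attracting cycles.** *For a homogeneous and definite RON there is C with the following property. Let p/q be reduced, suppose that δ = qα − p has the sign of W₀, and suppose that*

$$q\ge C,\qquad C\varepsilon q^2\le|\delta|\le 1/C.\tag{3}$$

*Then for every σ ≥ C|δ|ℓ the network has an attracting cycle of minimal period q.*

On these cycles every neuron is saturated and emits a square wave. The next theorem excludes oscillations of every kind at weaker coupling.

**Theorem 3.3. Sufficient conditions.** *For a homogeneous and definite RON there is c > 0 such that, for all sufficiently small ε, either of the following implies global stability:*

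*(i) σ ≤ (c/ℓ) · min_{q≥1} (εq² + ⟨qα⟩);*

*(ii) α is rational and σ ≤ c/ℓ.*

The proof of (i) distinguishes two ranges of amplitude. A large oscillation samples its phases so evenly that the neurons supply less energy than the damping removes. For a small oscillation, a suitable iterate of the network is close to the identity, and we construct a function that decreases under that iterate.

To compare the two theorems, let σ\*(ε) be the supremum of those s ≤ 1 for which both couplings ±σW₀ give a globally stable network for all σ ≤ s.

**Theorem 3.4. Exact exponent.** *Consider a homogeneous and definite RON.*

*(i) If α is badly approximable and ε is small, the network is globally stable for σ ≤ cε^{1/3}/ℓ and has an attracting cycle for all σ ≥ Cε^{1/3}ℓ.*

*(ii) If μ(α) = 2, then for every ν > 0 and all sufficiently small ε, the network is globally stable for σ ≤ ε^{1/3+ν} and has an attracting cycle for all σ ≥ ε^{1/3−ν}.*

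*(iii) For every α ∈ (0, 1/2),*

$$\limsup_{\varepsilon\to0}\frac{\log\sigma^*(\varepsilon)}{\log\varepsilon}=\frac{\mu(\alpha)-1}{\mu(\alpha)+1},$$

*where the right-hand side is 1 if μ(α) = ∞.*

The cycles require neither symmetry nor identical oscillators.

**Theorem 3.5. Heterogeneous networks.** *For almost every (α₁, …, α_N) ∈ (0, 1/2)^N, the following hold for every W₀, b and ν > 0, and all sufficiently small ε.*

*(i) If the first column of W₀ has no zero entry, the network has an attracting cycle for all σ ≥ ε^{1/3−ν}.*

*(ii) The network is globally stable for σ ≤ ε^{(N+1)/(N+2)+ν}.*

The uniformly sampled matrices of Ceni et al. (2024) satisfy the hypothesis of (i) almost surely.

**Remark 3.6 (Slope-based criteria).** Let N = 1 and let α be badly approximable. No criterion that applies to all nondecreasing 1-Lipschitz activations can certify global stability beyond σ = O(ε^{2/3}).

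To see this, we follow the interpolation idea of Seiler and Carrasco (2021). Take a convergent p/q of α, and put ψ = 2πp/q, φ_k = kψ + π/(2q) and y_k = cos φ_k. The left-hand side of eq. (1) equals

$$t_k=a\cos\varphi_k-\varepsilon\sin\psi\,\sin\varphi_k,\qquad a=2r(\cos\psi-\cos\theta)+O(\varepsilon^2).$$

Since |cot((φ_k + φ_l)/2)| ≤ q, all chords between the points (y_k, t_k) have slope within εq of a. Choose q of order ε^{−1/3}, with a sufficiently small constant. Then |a| is of order q^{−2} and exceeds εq, and the parity of the convergent selects its sign. The points therefore lie on a monotone graph with Lipschitz constant O(ε^{2/3}), and that feedback sustains the cycle.

## 4 RELATED WORKS

**Oscillatory recurrent networks.** The contraction conditions of Ceni et al. (2024) cannot be met at fixed step and small damping. For τ = 1, the inequalities in their Proposition 3.3 imply σ ≤ ε. They are stated as necessary conditions, but they come from placing every eigenvalue inclusion disk inside the unit circle, which stability does not require. Theorem 3.4 shows that they can be exceeded by a power of ε.

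In continuous time, Stölzle and Della Santina (2024, Theorem 1) prove global stability for a class that includes identical oscillators with negative definite coupling of any strength. For those networks, the cycles of Theorem 3.2 are caused entirely by the time step.

**Absolute stability.** Heath et al. (2015) gave second-order discrete-time counterexamples to the Kalman conjecture, so it is known that stable Jacobians can coexist with cycles. Seiler and Carrasco (2021) and Zhang et al. (2022) use rational frequencies to construct destabilising nonlinearities and to bound what Zames–Falb multipliers can certify. These works range over a class of nonlinearities. Here the activation is fixed, and Remark 3.6 shows that this changes the exponent.

**Weakly dissipative dynamics.** Resonant periodic attractors at weak damping are a familiar phenomenon (Feudel et al., 1996). Biasco and Chierchia (2009) give conditions for their existence in spin-orbit models. Our contribution is a construction whose exponent is matched by a global stability theorem.

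The cycle construction uses the classical method for relay oscillations (Tsypkin, 1984). Exponentially accurate averaging of near-identity maps goes back to Neishtadt (1984) and Benettin and Giorgilli (1994). Choosing the iterate by Dirichlet's theorem is an idea of Lochak (1992). Lemma C.2 is a form of the discrete averaging method of Gelfreich and Vieiro (2018, 2024), and we include its proof.

## 5 EXAMPLES

Table 1 applies Theorems 3.3 and 3.4 to a single oscillator. All three stiffnesses satisfy the guideline values of Ceni et al. (2024, Remark 3.4). By Proposition 3.1, the three networks have the same Jacobian spectral radius at small coupling.

*Table 1: Global stability threshold for N = 1 as ε → 0.*

| Frequency α | Type | Threshold σ\*(ε) |
|---|---|---|
| 1/4 | rational | at least c/log(1/ε) |
| √5 − 2 | badly approximable | ε^{1/3}, within a factor O(log(1/ε)) |
| Σ_{k≥1} 10^{−k!} | μ = ∞ | ε^{1−o(1)} along a sequence of dampings |

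## 6 CONCLUSION AND FUTURE WORKS

For almost all frequencies, no condition on the coupling norm alone can guarantee global stability of a weakly damped RON beyond ε^{1/3−o(1)}. Homogeneous and definite networks attain this exponent, and they do much better at exactly rational frequencies.

The results concern constant inputs, a common damping and a fixed network size. We have not determined the exponent for N ≥ 2 heterogeneous oscillators, or whether the logarithms in Theorem 3.4(i) can be removed.

## A Proof of Proposition 3.1

By eq. (1), ζ is an eigenvalue of the Jacobian exactly when ζ + r²/ζ is an eigenvalue of

$$B=\mathrm{diag}(2r\cos\theta_j)+\sigma SW_0 .$$

Here S is the diagonal matrix of tanh slopes, with entries in (0, 1].

In the homogeneous case, SW₀ is similar to the symmetric matrix S^{1/2}W₀S^{1/2}, so B has real spectrum. In the heterogeneous case, the Gershgorin disks of B are disjoint for small σ. Each contains one eigenvalue, which is real because B is real.

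In both cases the spectrum of B lies in (−2r, 2r) for σ ≤ σ₀. The corresponding values of ζ are then conjugate pairs with product r². ∎

## B Proof of Theorem 3.2

We first compute the response of one oscillator to a square wave. Given a reduced fraction p/q, let m = ⌊q/2⌋. Define s_k = 1 if pk mod q belongs to {1, …, m}, and s_k = −1 otherwise. This sequence has minimal period q.

**Lemma B.1.** *If (3) holds with C large, then the q-periodic solution of*

$$Y_{k+1}-2r\cos\theta\,Y_k+r^2Y_{k-1}=s_k$$

*satisfies sign(δ) s_k Y_k ≥ 1/(8π|δ|) for all k.*

*Proof.* First take r = 1. Direct substitution shows that the periodic Green's function is, for 0 ≤ k ≤ q,

$$G_k=\frac{\cos\big(\theta(k-q/2)\big)}{2\sin\theta\,\sin(q\theta/2)}=\frac{\cos\big(2\pi pk/q+2\pi\delta(k/q-1/2)\big)}{2\sin\theta\,\sin\pi\delta}.\tag{4}$$

Relabel the sites by j = pk mod q, and let Γ(j) be the last numerator. Then Γ is even on ℤ/qℤ, and Γ(j) = cos(2πj/q) + O(|δ|). The undamped response is X(j)/(2 sin θ sin πδ), where

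$$X(j)=\sum_{l=1}^{m}\Gamma(j-l)-\sum_{l=m+1}^{q}\Gamma(j-l).$$

We have X(m+1−j) = X(j), and

$$X(j+1)-X(j)=2\big(\Gamma(j)-\Gamma(j-m)\big)=4\cos(2\pi j/q)+O(|\delta|+1/q).\tag{5}$$

Evenness of Γ also gives

$$X(1)=\Gamma(0)-\sum_{l=m}^{q-m}\Gamma(l).$$

Thus, up to O(|δ| + 1/q), the pair (X(0), X(1)) equals (−2, 2) for even q and (−1, 3) for odd q.

For large q and 1 ≤ n ≤ q/4, the mean of cos(2πj/q) over 1 ≤ j ≤ n is at least 1/3. Summing eq. (5) therefore gives X(1+n) ≥ X(1) and X(−n) ≤ X(0). By the reflection symmetry, X ≥ 1/2 on {1, …, m} and X ≤ −1/2 elsewhere. Hence the undamped response satisfies the claim with the bound 1/(4π|δ|).

By eq. (4), the inverse of the undamped operator has norm O(q/|δ|) on periodic sequences with the supremum norm. Damping changes the operator by at most 3ε. A Neumann series shows that it changes the response by O(εq²/δ²). By (3), this is at most 1/(8π|δ|). ∎

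The next lemma holds for arbitrary frequencies and arbitrary W₀.

**Lemma B.2.** *Let S_k ∈ {±1}^N have minimal period q. Let ȳ be the periodic solution of eq. (1) with its right-hand side replaced by S_k. Suppose that |δ| ≤ 1 and that*

$$S_{k,j}(W_0\bar y_k)_j\ge c/|\delta|\qquad\text{for all }k,j.$$

*Then for σ ≥ C|δ|ℓ the RON has an attracting cycle of minimal period q.*

*Proof.* Along ȳ, each argument of tanh has the sign S_{k,j} and modulus at least M = cσ/|δ| − ‖b‖_∞.

Let E_k be the deviation from this reference orbit in the coordinates of eq. (2). If |E_k| ≤ 1/σ, each argument changes by at most 1. The tanh vector then differs from S_k by O(e^{−2M}) and has Lipschitz constant O(σe^{−2M}).

For σ ≥ C|δ|ℓ with C large, M ≥ 2 and σe^{−2M} is an arbitrarily small multiple of ε. Since r ≤ 1 − ε/2, each map E_k ↦ E_{k+1} is then a contraction of the ball of radius 1/σ into itself. Their composition over one period has an attracting fixed point. The resulting cycle has sign pattern S, so its minimal period is q. ∎

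*Proof of the theorem.* Write W₀ = ±B with B positive definite. Let χ maximise χᵀBχ over {±1}^N. Comparing χ with the vector obtained by flipping its j-th entry gives χ_j(Bχ)_j ≥ B_{jj} > 0.

Take S_k = s_kχ, so that ȳ_k = Y_kχ. Since δ has the sign of W₀, Lemma B.1 verifies the hypothesis of Lemma B.2. ∎

## C Proof of Theorem 3.3

We may assume σ ≤ 1. Brouwer's theorem gives an equilibrium y\*, and |y\*| ≤ C. Write W₀ = ±R² with R positive definite and ‖R‖ = 1. Subtract the equilibrium from Z in eq. (2), and multiply by ±σR. The network becomes the map

$$F(Z)=\lambda\big(Z+\sigma g(\mathrm{Im}\,Z)\big),\qquad g(\xi)=\pm\frac{Rf(R\xi)}{r\sin\theta}.\tag{6}$$

Here f acts coordinatewise by f_j(x) = tanh(x + x\*_j) − tanh x\*_j, where x\* = Wy\* + b.

Let Ω(Z, Z′) = Re Z · Im Z′ − Im Z · Re Z′. Since dg is symmetric, dF multiplies Ω by r².

Since g is bounded, a large closed ball is mapped into itself and absorbs every orbit. The intersection 𝒜 of its forward images is compact, and F(𝒜) = 𝒜. If 𝒜 = {0}, the network is globally stable. Suppose instead that A = max_𝒜 |Z| > 0.

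If A < 1, replace Z by Z/A and f_j(x) by f_j(Ax)/A. We may thus assume **A ≥ 1**. With or without this rescaling, the following hold with uniform constants:

- f_j is increasing, 1-Lipschitz, and bounded by C on [−2A, 2A];
- f_j is holomorphic and bounded by C within distance 1 of [−A, A];
- x f_j(x) ≥ cx²/A for |x| ≤ A.

Invariance of 𝒜 gives A ≤ r(A + Cσ). Hence

$$\varepsilon A\le C\sigma .\tag{7}$$

Take an orbit Z₀, …, Z_T in 𝒜 with |Z_T| = A. By eqs. (6) and (7),

$$|Z_k-e^{i(k-T)\theta}Z_T|\le d:=C\sigma T .\tag{8}$$

If d ≤ A/2, then |Z_k| ≥ A/2 for all k. We sum the identity

$$|Z_{k+1}|^2-|Z_k|^2=-\varepsilon|Z_k|^2+2r^2\sigma\,\mathrm{Re}\,Z_k\cdot g(\mathrm{Im}\,Z_k)+O(\sigma^2)$$

and use |Z₀| ≤ |Z_T| to obtain

$$\varepsilon TA^2\le C\sigma\Big|\sum_{k<T}\mathrm{Re}\,Z_k\cdot g(\mathrm{Im}\,Z_k)\Big|+C\sigma^2T.\tag{9}$$

The first lemma excludes large amplitudes.

**Lemma C.1.** *If p/q is reduced and |qα − p| ≤ 1/q, then*

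$$\varepsilon\le C\Big(\frac{\sigma}{qA}+\frac{\sigma^2q}{A^2}\Big).$$

*Proof.* Take T = q. If d > A/2, the claim follows from eq. (7). Otherwise eq. (9) applies. Its summand is a bounded multiple of

$$\sum_j \mathrm{Re}(RZ_k)_j\,f_j\big(\mathrm{Im}(RZ_k)_j\big).$$

Fix j. By eq. (8), (RZ_k)_j lies within d of a·exp(iφ_k), where 0 ≤ a ≤ A and φ_k = φ₀ + kθ. Define

$$h_1(\varphi)=a\cos\varphi\,f_j(a\sin\varphi),$$

$$h_2(\varphi)=a|\cos\varphi|\,\big(f_j(a\sin\varphi+d)-f_j(a\sin\varphi-d)\big).$$

Since f_j is increasing, the j-th term differs from h₁(φ_k) by at most h₂(φ_k) + Cd. Both functions have total variation at most CA. The substitution x = a sin φ shows that h₁ has mean zero and that h₂ has mean at most Cd.

Under our hypothesis on p/q, the Denjoy–Koksma inequality (Herman, 1979) states that every function h of bounded variation on the circle satisfies

$$\Big|\sum_{k<q}h(\varphi_k)-q\cdot\mathrm{mean}(h)\Big|\le\mathrm{Var}(h).$$

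The sum in eq. (9) is therefore O(A + qd) = O(A + σq²), which proves the claim. ∎

For small amplitudes we need an approximate chain rule. Given a map P, write

$$\Delta h=h\circ P-h,\qquad D_n=\sum_{m=1}^n\frac{(-1)^{m-1}}{m}\Delta^m .$$

**Lemma C.2.** *Let P and h be holomorphic near a closed complex ball of radius a centred at Z. Suppose that |P − id| ≤ η and |h − h(Z)| ≤ G on this ball. If nη ≤ a, then*

$$|\Delta^nh(Z)|\le G\Big(\frac{2n\eta}{a}\Big)^n,$$

$$\big|D_nh(Z)-dh(Z)[D_n\mathrm{id}(Z)]\big|\le2G\Big(\frac{2n\eta}{a}\Big)^{n+1}.$$

*Proof.* Replace P by P_t = id + t(P − id), for complex t with |t| ≤ a/(nη). The first n iterates of Z stay in the ball. The two expressions to be estimated are holomorphic in t. They are bounded by 2ⁿG and 2^{n+2}G respectively, where we use Cauchy's bound ‖dh(Z)‖ ≤ G/a.

The operator Δ_t raises the order of vanishing at t = 0 by one, so the first expression is O(tⁿ). Moreover,

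$$h\circ P_t^k=\sum_m\binom km\Delta_t^mh .$$

Thus the coefficient of t^j in h(P_t^k Z) is a polynomial in k of degree at most j. The same holds for P_t^k Z.

On polynomials in k of degree at most n, the operator D_n computes the derivative at k = 0 exactly. The chain rule for formal power series now shows that the second expression is O(t^{n+1}). Both bounds follow from the Schwarz lemma at t = 1. ∎

**Lemma C.3.** *For every c₀ > 0 there is c₁ > 0 such that, for small ε, no integer q ≥ 1 has both of the following properties:*

*(a) η := σq + A⟨qα⟩ ≤ c₁/ℓ;*

*(b) for one fixed choice of sign, P = F^q satisfies*

$$\pm\Omega(Z,PZ)\ge\eta|Z|\,\big(c_0|Z|/A-c_1\big)\qquad\text{for }|Z|\le A.$$

*Proof.* Suppose that q has both properties. Constants in this proof do not depend on c₁. We treat the sign +. For the other sign, replace Ω by −Ω.

*Step 1: an approximate generator.* Regard the state space as ℝ^{2N} and complexify it. Let 𝓑_a be the complex a-neighbourhood of the real ball of radius A.

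The linear part of F maps each 𝓑_a into itself, and the nonlinear part moves points of 𝓑₁ by at most Cσ. Since σq ≤ c₁, the first q iterates of 𝓑_{1/2} stay in 𝓑₁. Using eq. (7), we obtain on 𝓑_{1/2}

$$|PZ-e^{iq\theta}Z|\le C\sigma q,\qquad |P-\mathrm{id}|\le C\eta,\tag{10}$$

where e^{iqθ} denotes the real rotation, extended linearly.

Let n = ⌈2ℓ⌉. For small c₁, every ratio of the form Cnη below is at most 1/e, so its n-th power is at most ε². Put v = D_n id. The first bound of Lemma C.2 gives, on 𝓑_{1/4},

$$|v-(P-\mathrm{id})|\le\sum_{m=2}^n(Cm\eta)^m\le C\eta^2 .\tag{11}$$

*Step 2: its symplectic defect.* Fix a real Z with |Z| ≤ A. By Cauchy's estimate, the map (Z′, M) ↦ (PZ′, dP(Z′)M) is Cη-close to the identity on a ball of radius 1/8 around (Z, I).

Apply the second bound of Lemma C.2 to this map and the function h(Z′, M) = Ω(MX, MY), with X and Y fixed. Along the orbit of (Z, I), this function takes the values r^{2qk}Ω(X, Y). Also, 1 − r^{2q} ≤ qε ≤ Cη by eq. (7). With κ = −q log r ≥ ε/2, we obtain

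$$\Omega(dv\,X,Y)+\Omega(X,dv\,Y)=-2\kappa\,\Omega(X,Y)+O(\varepsilon^2|X||Y|).$$

Thus u = v + κ·id satisfies

$$\Omega(X,du\,Y)=\Omega(Y,du\,X)+O(\varepsilon^2|X||Y|).\tag{12}$$

*Step 3: a decreasing function.* Define

$$H(Z)=\int_0^1\Omega\big(Z,v(tZ)\big)\,dt=\int_0^1\Omega\big(Z,u(tZ)\big)\,dt .$$

This function is holomorphic on 𝓑_{1/4}, where |H| ≤ CAη. At a real point with |Z| ≤ A, eq. (12) gives

$$dH(Z)[Y]=\int_0^1\frac{d}{dt}\Big(t\,\Omega\big(Y,u(tZ)\big)\Big)dt+O(\varepsilon^2A|Y|)=\Omega\big(Y,u(Z)\big)+O(\varepsilon^2A|Y|).$$

Now set

$$\Phi=\sum_{m=1}^n\frac{(-1)^{m-1}}{m}\Delta^{m-1}H,$$

so that Φ∘P − Φ = D_nH. Apply Lemma C.2 to H, and take Y = v(Z) above. On 𝒜 this yields

$$|\Phi-H|\le CA\eta^2,\qquad \Phi(PZ)-\Phi(Z)=-\kappa\,\Omega\big(Z,v(Z)\big)+O(\varepsilon^2A\eta).\tag{13}$$

*Step 4: contradiction.* By (b), eq. (10) and eq. (11), on the real ball we have

$$\Omega\big(Z,v(Z)\big)\ge\eta|Z|\,(c_0|Z|/A-Cc_1),$$

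$$\eta|Z|\,\big(c_0|Z|/(2A)-Cc_1\big)\le H(Z)\le C\eta|Z| .$$

Since 𝒜 contains a point of norm A, the maximum of Φ on 𝒜 is at least c₀ηA/4 when c₁ is small. A maximiser Z′ therefore has |Z′| ≥ c₂A, where c₂ > 0 does not depend on c₁.

Write Z′ = PZ with Z ∈ 𝒜. By eq. (10), |Z| ≥ c₂A/2. For small c₁, eq. (13) now gives

$$\Phi(Z')-\Phi(Z)\le A\eta\,(-c\varepsilon+C\varepsilon^2)<0 .$$

This contradicts the choice of Z′. ∎

*Proof of part (i).* Let c₁ correspond to c₀ = 2 in Lemma C.3. We may take c₁ ≤ 1/2. Put L = 2ℓ/c₁ and M = KL, where K is a large constant. With a suitable c, the hypothesis gives

$$\varepsilon q^2+\langle q\alpha\rangle\ge2M\sigma\qquad\text{for all }q\ge1.$$

In particular Mσ ≤ 1/2. Setting Q = (Mσ/ε)^{1/2}, we also have

$$\langle q\alpha\rangle\ge M\sigma\qquad\text{for }1\le q\le Q.\tag{14}$$

CASE 1: A > Q/L. Dirichlet's theorem gives a reduced p/q with q ≤ 1/(Mσ) and |qα − p| < Mσ ≤ 1/q. By eq. (14), q > Q. Lemma C.1 then yields

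$$\varepsilon\le C\Big(\frac{\sigma L}{Q^2}+\frac{\sigma L^2}{MQ^2}\Big)=C\varepsilon\Big(\frac1K+\frac1{K^2}\Big),$$

which is false for large K.

CASE 2: A ≤ Q/L. Dirichlet's theorem gives q ≤ LA ≤ Q with ⟨qα⟩ < 1/(LA). By eq. (14), σq ≤ A⟨qα⟩/K. Hence η ≤ 2A⟨qα⟩ ≤ c₁/ℓ, which is property (a).

The estimate (10) used only (a), so

$$\Omega(Z,PZ)=\sin(q\theta)|Z|^2+O(\eta|Z|/K).$$

Since |sin qθ| ≥ 4⟨qα⟩ ≥ 2η/A, property (b) holds for large K. This contradicts Lemma C.3. ∎

*Proof of part (ii).* Let α = p/q in lowest terms, so that q ≥ 3. Then η = σq, and (a) holds if c is small.

For |Z| ≤ A and k ≤ q, we have F^kZ = e^{ikθ}Z + O(σ). Iterating eq. (6), and using that λ^q is real and g is Lipschitz, we find

$$\Omega(Z,PZ)=-\sigma\sum_{k<q}r^{q-k}\,\xi_k\cdot g(\xi_k)+O(\sigma^2|Z|),\qquad \xi_k=\mathrm{Im}(e^{ik\theta}Z).$$

Since R is invertible and x f_j(x) ≥ cx²/A, we have ±ξ·g(ξ) ≥ c|ξ|²/A for |ξ| ≤ A. Also, Σ_k|ξ_k|² = q|Z|²/2. Thus (b) holds with some fixed c₀ > 0, once the constant in the hypothesis on σ is small enough. This contradicts Lemma C.3. ∎

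## D Proof of Theorem 3.4

If ⟨qα⟩ ≥ cq^{1−m} for all q, then

$$\min_q\big(\varepsilon q^2+\langle q\alpha\rangle\big)\ge c\,\varepsilon^{(m-1)/(m+1)}.$$

This applies with m = 2 when α is badly approximable, and with every m > μ(α) when α is irrational. The minimum is also always at least ε. Theorem 3.3(i) therefore gives the stability claims in (i) and (ii), and the inequality "≤" in (iii) for irrational α. For rational α, Theorem 3.3(ii) gives c/ℓ ≤ σ\* ≤ 1, which proves (iii) in that case.

For the cycles, let p_n/q_n be the convergents of α. The numbers δ_n = q_nα − p_n alternate in sign and satisfy 1/(2q_{n+1}) < |δ_n| < 1/q_{n+1} (Khinchin, 1964).

Choose the last n for which δ_n has the sign of W₀ and Cεq_n² ≤ |δ_n|. As ε → 0 we have n → ∞, so (3) holds. By maximality,

$$\varepsilon>|\delta_{n+2}|/(Cq_{n+2}^2).$$

The right-hand side is at least cq_n^{−3} for badly approximable α, and at least q_n^{−3−o(1)} when μ(α) = 2. Hence |δ_n| ≤ Cε^{1/3} or |δ_n| ≤ ε^{1/3−o(1)}, respectively. Theorem 3.2 completes (i) and (ii).

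Finally, let α be irrational and 1 < m < μ(α). There are infinitely many reduced p/q with 0 < |δ| ≤ q^{1−m}. For each of them set ε = |δ|/(Cq²). Then ε → 0, condition (3) eventually holds, and |δ| = O(ε^{(m−1)/(m+1)}).

Apply Theorem 3.2 to whichever of ±W₀ has the sign of δ. This gives σ\*(ε) = O(ℓε^{(m−1)/(m+1)}) along the sequence. Letting m increase to μ(α) proves "≥" in (iii). ∎

## E Proof of Theorem 3.5

*Part (i).* Fix α₁ with μ(α₁) = 2. For each convergent p/q of α₁, let s be the square wave of Appendix B, and let Y^{(j)} be the periodic response of oscillator j to s.

Write s_k = Σ_l ŝ_l e^{2πilk/q}. Parseval's identity gives Σ_l|ŝ_l| ≤ √q. Dividing by the characteristic polynomial of oscillator j, and using |ŝ_{−l}| = |ŝ_l|, we obtain uniformly in ε

$$\|Y^{(j)}\|_\infty\le C\sum_{l}\frac{|\hat s_l|}{\langle\alpha_j-l/q\rangle}.\tag{15}$$

The set of α_j with ⟨qα_j⟩ ≤ 1/q has measure O(1/q). Outside it, the sum in eq. (15) has integral O(√q log q). By Markov's inequality, the sum exceeds q^{3/4} on a set of measure O(q^{−1/4} log q).

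The denominators of the convergents grow at least geometrically. By the Borel–Cantelli lemma, for almost every (α₂, …, α_N), we therefore have ‖Y^{(j)}‖_∞ ≤ Cq^{3/4} for all j ≥ 2 and all but finitely many convergents. The exceptional set does not depend on W₀, b or ε.

Choose the convergent as in Appendix D, with δ of the same sign as (W₀)₁₁. Put χ_j = sign(δ(W₀)_{j1}), so that χ₁ = 1, and let S_k = s_kχ. By Lemma B.1, and since 1/|δ| ≥ q,

$$S_{k,j}(W_0\bar y_k)_j\ge\frac{|(W_0)_{j1}|}{8\pi|\delta|}-Cq^{3/4}\ge\frac{c}{|\delta|}$$

for small ε. Lemma B.2 gives an attracting cycle for all σ ≥ C|δ|ℓ, and C|δ|ℓ ≤ ε^{1/3−ν} for small ε.

*Part (ii).* Subtract an equilibrium from Z in eq. (2). The network takes the form F(Z) = λ(Z + σg(Im Z)), where g is C-Lipschitz and g(0) = 0. If 𝒜 ≠ {0}, rescale so that A = 1. Equations (7)–(9) use only this form and the bound |g| ≤ C on the ball of radius A, so they still hold.

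On the N-torus, define

$$h(\varphi)=\mathrm{Re}(e^{i\varphi}\odot Z_T)\cdot g\big(\mathrm{Im}(e^{i\varphi}\odot Z_T)\big).$$

This function is C-Lipschitz. It has mean zero, because the reflection Z ↦ −Z̄ preserves the uniform measure on the torus through Z_T and changes the sign of h.

Fix β > 0. For almost every frequency vector α, we have ⟨m·α⟩ ≥ c|m|^{−N−β} for all nonzero m ∈ ℤ^N. The points m·α with |m| ≤ J are therefore cJ^{−N−β}-separated modulo 1, so

$$\sum_{0<|m|\le J}\langle m\cdot\alpha\rangle^{-2}\le CJ^{2N+2\beta}.$$

Summing over dyadic ranges gives

$$\sum_{0<|m|\le K}|m|^{-2}\langle m\cdot\alpha\rangle^{-2}\le CK^{2N-2+2\beta}.$$

Convolution with a product Jackson kernel replaces h by a trigonometric polynomial of degree at most K. The uniform error is O(1/K), and no Fourier coefficient grows in modulus. Since Σ|m|²|ĥ(m)|² ≤ C, summing geometric series and applying the Cauchy–Schwarz inequality gives, for every φ,

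$$\frac1T\Big|\sum_{k<T}h(\varphi+k\theta)\Big|\le\frac CK+\frac{CK^{N-1+\beta}}{T}.$$

Take K = ⌊σ^{−1/(N+1)}⌋ and T = K^N, so that σT ≤ 1/K. For small σ, eqs. (8) and (9) yield

$$\varepsilon\le C\sigma\big(K^{-1+\beta}+\sigma T\big)\le C\sigma^{(N+2-\beta)/(N+1)}.$$

If β is small in terms of ν, this contradicts σ ≤ ε^{(N+1)/(N+2)+ν} for small ε. Hence 𝒜 = {0}. ∎
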